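# Unique Rank Two Completability of Quadrangulated Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Jordán and Tanigawa gave two patterns of known entries which determine a generic rank two matrix locally, but do not always determine it globally. Both patterns are quadrangulations of the sphere. We ask what happens on other surfaces.

Let $G$ be a simple bipartite graph which contains a spanning quadrangulation of a closed surface. We prove that the entries indexed by $G$ determine a generic rank two matrix up to finitely many choices. They determine every such matrix uniquely if and only if $G$ has no *cell*. A cell is an induced quadrangulation of the sphere, with at least six vertices and no non-facial 4-cycle, to which the rest of $G$ is attached only along individual faces. In particular, a bipartite quadrangulation of a surface other than the sphere gives a unique completion if every 4-cycle which separates the surface bounds a face.

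For these graphs we also show that the completions form a product over the cells, identify the missing entries which are always uniquely determined, and find the cells in polynomial time. The proofs apply to a larger class of graphs, defined by cycles modulo two.

## 1 Introduction

The known positions of a partially filled rectangular matrix form a bipartite graph $G=(U,W;E)$. We call the vertices in $U$ *rows* and those in $W$ *columns*, and put $V=U\cup W$. A matrix of rank at most two has entries $\langle p_u,p_w\rangle$ for some *realisation* $p$, which assigns a two-dimensional vector to each vertex. Singer and Cucuringu [15] proposed using rigidity theory to decide when the known entries determine the others.

We use the terminology of Jackson, Jordán and Tanigawa [9]. Realisations $p$ and $q$ are *equivalent* if $\langle p_u,p_w\rangle=\langle q_u,q_w\rangle$ for all $uw\in E$, and *bicongruent* if this holds for all $u\in U$ and $w\in W$. A realisation is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The graph $G$ is *globally bicompletable* in $\mathbb R^2$ if, for every generic real $p$, all real realisations equivalent to $p$ are bicongruent to $p$. It is *locally bicompletable* if this is true of the equivalent realisations near $p$. The rank is two throughout this paper.

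Quadrangulations of the sphere are locally bicompletable [8, 11]. Two of them appear in [9, Section 6] as evidence that the global property is hard to characterise. The cube always has a second completion, and a graph on ten vertices has a unique real completion for some generic realisations but not for others. We ask whether the sphere is responsible for this behaviour: *which quadrangulations of closed surfaces are globally bicompletable, and how does the answer change when further entries are revealed?*

Here a *quadrangulation* is a simple bipartite graph on at least five vertices, embedded in a closed connected surface so that each face is a disc bounded by a 4-cycle. A quadrangulation of the sphere is *polyhedral* if it has at least six vertices and each of its 4-cycles bounds a face. Both examples from [9] are polyhedral. A *cell* of a graph $G$ is an induced polyhedral subgraph $P$ such that each component of $G-V(P)$ has all its neighbours on one face of $P$.

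Suppose that $G$ contains a spanning quadrangulation of a closed surface, orientable or not. We show that $G$ is locally bicompletable (Theorem 5). Our main result is that **$G$ is globally bicompletable in $\mathbb R^2$ if and only if it has no cell** (Theorem 15). More precisely, the completions of a generic realisation are obtained by choosing a completion of each cell independently (Theorem 14). Thus all ambiguity comes from spherical pieces.

The closest earlier results concern bar-and-joint frameworks in $\mathbb R^3$. Fogelsanger [6] proved that triangulated surfaces are generically rigid. Jordán and Tanigawa [10] studied the global rigidity of braced plane triangulations. Cruickshank, Jackson and Tanigawa [3] proved Connelly's conjecture that a triangulated surface on at least five vertices is globally rigid exactly when it is 4-connected and non-planar. Our theorems are the matrix completion counterparts of these results.

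For matrix completion itself, the known sufficient conditions include a rank condition on stresses [12], vertex redundancy [9, 7], and sufficiently high connectivity [7]. The first is algebraic and is not necessary in general. The other two miss many quadrangulations. For example, a quadrangulation of the torus has a vertex of degree at most four, and an edge count shows that it is not vertex redundant if it has a vertex of degree at least seven.

We borrow from [6] the use of minimal cycles and their decomposition under contraction. Realisations with two coincident vertices, and a cleavage property related to our Lemma 8, play an important part in [3]. The main new step is to contract a hypothetical second completion. A stress forces three vertices to satisfy the same linear dependency in both completions. We move two of these vertices together, and show that the second completion neither escapes to infinity nor merges with the first. Valuations and trees were used for the local rank two problem by Bernstein [1].

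Section 2 introduces square circuits and the basic properties of cells, and Section 3 proves local bicompletability. Section 4 contains the geometric lemmas. These are used in Section 5 to find a cell whenever there is a second completion. The characterisation and its consequences are in Section 6, and examples are in Section 7.

## 2 Preliminaries

All graphs are simple and bipartite. Realisations take values in $\mathbb C^2$ unless they are said to be real, and $\langle x,y\rangle=x_1y_1+x_2y_2$. Each statement about rows has a symmetric version for columns. A *square* is a 4-cycle.

### 2.1 Infinitesimal bicompletability and stresses

An invertible $2\times2$ matrix $A$ acts on realisations by
$$(A\cdot p)_u=Ap_u\quad(u\in U),\qquad (A\cdot p)_w=(A^{\top})^{-1}p_w\quad(w\in W).$$
We call $p$ *proper* if any two rows, and any two columns, have linearly independent vectors. Suppose that $p$ is proper and $|U|,|W|\ge2$. Then the realisations bicongruent to $p$ are those of the form $A\cdot p$, and $A$ is determined by its effect on any two rows or any two columns. A *completion* of $(G,p)$ is a bicongruence class of realisations equivalent to $p$.

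Put $f_G(p)=(\langle p_u,p_w\rangle)_{uw\in E}$. A *motion* of $(G,p)$ is a vector $\dot p$ in the kernel of the Jacobian of $f_G$, so that
$$\langle \dot p_u,p_w\rangle+\langle p_u,\dot p_w\rangle=0\qquad(uw\in E).$$
It is *trivial* if, for some matrix $A$, we have $\dot p_u=Ap_u$ on rows and $\dot p_w=-A^\top p_w$ on columns. We say that $(G,p)$ is *infinitesimally bicompletable* if all its motions are trivial.

If some two rows or some two columns have independent vectors, this is equivalent to the Jacobian having rank $2|V|-4$, which is the largest possible value. For generic $p$ it is equivalent to local bicompletability [15, 9]. A square is locally bicompletable, and adding a new vertex with at least two neighbours preserves this property.

For rows $u,v$, let $G/uv$ be the simple graph obtained by identifying $u$ and $v$ to a new row $o$. The *lift* of a realisation $p'$ of $G/uv$ is the realisation of $G$ which places both $u$ and $v$ at $p'_o$.

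**Lemma 1.** *(i) Suppose that $(G_1,p)$ and $(G_2,p)$ are infinitesimally bicompletable and share two rows with independent vectors. Then $(G_1\cup G_2,p)$ is infinitesimally bicompletable.*

*(ii) Suppose that $(G/uv,p')$ is infinitesimally bicompletable, and that $u$ and $v$ have two common neighbours with independent vectors. Then the lift of $p'$ is infinitesimally bicompletable.*

*Proof.* In (i), the two matrices describing a motion agree on the shared rows, so they are equal. In (ii), the common neighbours force $\dot p_u=\dot p_v$, so every motion comes from a motion of $(G/uv,p')$. $\square$

A vector $\omega\in\mathbb C^E$ is *in equilibrium* at a vertex $z$ if $\sum_{y:\,yz\in E}\omega_{yz}p_y=0$. It is a *stress* if it is in equilibrium at every vertex. The next lemma is essentially known (see [2], [9, Proposition 13] and [12]).

**Lemma 2.** *Let $G$ be locally bicompletable and contain a square. Let $p$ be generic and let $q$ be equivalent to $p$. Then $q$ is bicongruent to a generic realisation, and $(G,p)$ and $(G,q)$ have the same stresses.*

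*Proof.* The Zariski closure $Y$ of the image of $f_G$ has dimension $2|V|-4$, and $y=f_G(p)$ is a generic point of $Y$. The rows of a square have independent vectors in $q$, because the corresponding $2\times2$ minor is non-zero.

Choose $A$ generic over $\mathbb Q(q)$. Then $A\cdot q$ has transcendence degree four over $\mathbb Q(q)$, and hence at least four over $\mathbb Q(y)$. Since $f_G(A\cdot q)=y$, the realisation $A\cdot q$ is generic.

At a generic realisation with image $y$, the stresses form the annihilator of the tangent space of $Y$ at $y$. Finally, the action of $A$ does not change the stresses. $\square$

### 2.2 Square circuits

We add sets by symmetric difference and identify a square with its edge set. For a set $C$ of squares, let $\partial C$ be the sum of its members, $G(C)$ their union, and $V(C)$ the vertex set of $G(C)$. All degrees in $\partial C$ are even.

We call $C$ a *square cycle* if $\partial C=\emptyset$, and a *square circuit* if it is a minimal non-empty square cycle. The faces of a quadrangulation form a square circuit, since each edge lies in two faces and the dual graph is connected.

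A graph is *square-connected* if its vertices are covered by a sequence of square circuits, each of which, after the first, shares a square with an earlier one. Every graph which contains a spanning quadrangulation is square-connected. We will prove our results for square-connected graphs.

For rows $u,v$, a *$uv$-square* is a square containing both $u$ and $v$. The following decomposition is modelled on [6].

**Lemma 3.** *Let $C$ be a square cycle of $G$ and let $u,v$ be rows. The members of $C$ which are not $uv$-squares can be partitioned into sets $C_1,\dots,C_k$ such that, for each $i$:*

*(i) either $C_i$ maps bijectively onto a square circuit of $G/uv$, or $C_i$ consists of two squares with the same image;*

*(ii) $\partial C_i=\{u,v\}\times S_i$, where $S_i$ is a set of common neighbours of $u$ and $v$ of even size.*

*Proof.* Consider the linear map $\mathbb F_2^{E(G)}\to\mathbb F_2^{E(G/uv)}$ which sends each edge to its image. It sends $uv$-squares to zero and all other squares to squares. Partition the other squares of $C$ into minimal non-empty sets whose images sum to zero. This gives (i). Each set in the kernel of the map has the form $\{u,v\}\times S$, and $u$ has even degree in $\partial C_i$. This gives (ii). $\square$

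### 2.3 Polyhedral graphs and cells

Let $P$ be polyhedral. It contains no $K_{2,3}$, since the three squares of such a subgraph would all be faces and $P$ would have only five vertices. Hence $P$ has minimum degree at least three, and two faces share at most one row and at most one column. By Euler's formula, $P$ has $2|V(P)|-4$ edges and at least six faces.

Suppose that $P$ is a cell of $G$. Assign each component of $G-V(P)$ to a face which contains its neighbours. The *side* $V_Q$ of a face $Q$ consists of $V(Q)$ and the components assigned to $Q$. Every edge of $G$ lies in a side, and $V_Q\cap V_{Q'}=V(Q)\cap V(Q')$ for $Q\ne Q'$.

If $G$ is locally bicompletable, the sides are uniquely determined. Indeed, suppose that a component had at most one row and one column as neighbours. Take a non-zero trivial motion which vanishes on those neighbours. Applying it to the component alone would give a non-trivial motion of $G$.

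**Lemma 4.** *Let $P$ be a cell of $G$.*

*(i) Every complete bipartite subgraph which contains a square lies in exactly one side.*

*(ii) Let $C$ be a square circuit, and let $C_Q$ be the set of its squares which lie in $V_Q$. Then either $C$ lies in one side, or $\partial C_Q=Q$ for every face $Q$.*

*(iii) Every polyhedral subgraph of $G$ other than $P$ lies in one side.*

*Proof.* (i) A square inside $V(P)$ is a face. Consider a square with a vertex $z\in V_Q\setminus V(P)$. The two neighbours of $z$ on the square lie in $V_Q$. If the fourth vertex is outside $V_Q$, then both neighbours lie in $Q$. They then have a third common neighbour in $P$ or lie on a second face, and each alternative gives a $K_{2,3}$ in $P$. So every square lies in a side. Two sides share at most one row and one column, so this side is unique, and squares sharing two rows or two columns lie in the same side. This proves (i).

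(ii) An edge outside $P$ lies in only one side. Thus $\partial C_Q\subseteq Q$, and $\partial C_Q$ is either empty or equal to $Q$. The faces with $\partial C_Q=Q$ form a square cycle, so they are all of the faces or none. In the latter case the minimality of $C$ places it in one side.

(iii) Apply (ii) to the faces of a polyhedral subgraph $P'$. In the second alternative $P\subseteq P'$. The faces of $P$ are then faces of $P'$, and hence $P=P'$. $\square$

## 3 Square Circuits are Locally Bicompletable

We will also need a version of the result in which two vertices coincide.

**Theorem 5.** *Let $C$ be a square circuit. Suppose that $p$ is generic, or is generic subject to $p_a=p_b$ for two rows $a,b$ with at most one common neighbour in $G(C)$. Then $(G(C),p)$ is infinitesimally bicompletable. Consequently, every square-connected graph is locally bicompletable.*

*Proof.* We use induction on $|V(C)|$. Choose a square of $C$, with rows $u$ and $v$.

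If coincident rows $a,b$ both lie in $V(C)$, we choose this square to avoid them. To see that this is possible, suppose that every square contains $a$ or $b$. No square contains both. So the squares at $a$ and the squares at $b$ partition $C$ into two sets with the same non-empty boundary. This boundary has at least two columns, each adjacent to both $a$ and $b$, which is a contradiction.

Apply Lemma 3. Each $C_i$ is a non-empty proper subset of $C$, so $|S_i|\ge2$. The graph $G(C_i)/uv$ is a single square or the graph of a square circuit on fewer vertices. The rows $a,b$, if present, still have at most one common neighbour. By induction, $G(C_i)/uv$ is infinitesimally bicompletable at a realisation of the stated kind.

By Lemma 1(ii), $G(C_i)$ is infinitesimally bicompletable at the specialisation of $p$ with $p_u=p_v$, and hence also at $p$. All the graphs $G(C_i)$ and all the $uv$-squares contain $u$ and $v$. Lemma 1(i) now gives the result for $G(C)$, and then for square-connected graphs. $\square$

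## 4 Geometric Lemmas

Throughout this section $G$ is square-connected, $p$ is generic, and $q$ is equivalent to $p$. By Theorem 5 and Lemma 2, $q$ is proper. The *agreement graph* $\Gamma=\Gamma(p,q)$ has vertex set $V$ and contains all pairs $uw$ with $\langle p_u,p_w\rangle=\langle q_u,q_w\rangle$. Thus $G\subseteq\Gamma$.

For each square $Q$ of $\Gamma$ there is a unique matrix $A_Q$ such that $q=A_Q\cdot p$ on $V(Q)$. Squares sharing two rows or two columns have the same matrix. The *body* of $Q$ is the set $\{z\in V:q_z=(A_Q\cdot p)_z\}$. It induces a complete bipartite subgraph of $\Gamma$.

### 4.1 Aligned triples

Three rows, or three columns, are *aligned* if the linear dependency among their vectors in $p$ also holds in $q$. All three coefficients of this dependency are non-zero. So a vertex which is adjacent in $\Gamma$ to two members of an aligned triple is adjacent to the third, and a body which contains two members contains the third.

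**Lemma 6.** *Let $H$ be a locally bicompletable subgraph of $\Gamma$ containing a square. Let $\omega\in\mathbb C^{E(H)}$, and let $z$ have degree three in the support of $\omega$. Suppose that either*

*(i) $\omega$ is a stress of $(H,p)$, or*

*(ii) there is a set $X\not\ni z$ such that $H[X]$ is locally bicompletable and contains a square, and $\omega$ is in equilibrium, with respect to $p$, at every vertex outside $X$.*

*Then the three neighbours of $z$ in the support of $\omega$ are aligned.*

*Proof.* In case (i), $\omega$ is also a stress of $(H,q)$ by Lemma 2, and the two equilibrium equations at $z$ give the result.

In case (ii), combine the motion equations using the coefficients $\omega$. The resulting linear form involves only vertices of $X$ and vanishes on trivial motions. It is therefore a combination of the motion equations of $H[X]$. Changing $\omega$ on the edges of $H[X]$ reduces us to case (i). $\square$

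**Lemma 7.** *Suppose that $\Gamma[X]$ is locally bicompletable and contains a square $Q$. If $z\notin X$ lies in the body of $Q$, then so do all the neighbours of $z$ in $X$.*

*Proof.* The vertex $z$ has two neighbours $f,h$ on $Q$. Let $y\in X$ be another neighbour. Put the coefficients of the dependency among $p_f,p_h,p_y$ on the edges $zf,zh,zy$. Lemma 6(ii), applied to $\Gamma[X+z]$, shows that $f,h,y$ are aligned. $\square$

An induced polyhedral subgraph of $\Gamma$ is *twisted* if its vertex set contains no aligned triple. In particular, $p$ and $q$ are not bicongruent on such a subgraph.

**Lemma 8.** *Let $P$ be twisted. Suppose that $\Gamma[X]$ is locally bicompletable and contains a face $Q$ of $P$, and that $V(P)\not\subseteq X$. Then $X\cap V(P)=V(Q)$, and no edge of $\Gamma$ joins $V(P)\setminus X$ to $X\setminus V(Q)$.*

*Proof.* Put $Z=V(P)\cap X$ and $R=V(P)\setminus X$. Let $F$ be the set of edges of $P$ with an end in $R$. Since $P[Z]$ has at most $2|Z|-4$ edges, we have $|F|\ge2|R|$.

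If equality holds and $|Z|\ge5$, then $P[Z]$ is a quadrangulation of the sphere. Its faces are faces of $P$, so $Z=V(P)$, which is excluded. Hence $|F|>2|R|$ unless $Z=V(Q)$.

Suppose that the lemma fails. If $Z=V(Q)$, add to $F$ one edge $e$ of $\Gamma$ from $R$ to $X\setminus V(Q)$. In either case we now have $|F|>2|R|$. The graph $\Gamma[X]\cup F$ contains $P$, and is locally bicompletable by Lemma 1(i).

There are only $2|R|$ equilibrium equations at the vertices of $R$, so some non-zero $\omega\in\mathbb C^F$ satisfies all of them. Choose one with minimal support $F_0$, and let $R_0$ be the set of vertices of $R$ covered by $F_0$. Then $|F_0|\le2|R_0|+1$. Since $p$ is proper, each vertex of $R_0$ has degree at least three in $F_0$. The sum of these degrees is $|F_0|$ plus the number of edges of $F_0$ inside $R_0$. There are three cases.

- If $|R_0|\ge3$, planarity bounds the sum by $4|R_0|-3$. So at least three vertices of $R_0$ have degree three.
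- If $|R_0|=2$, the sum is at most six. So both vertices have degree three.
- If $|R_0|=1$, its vertex has degree three. Also $e\notin F_0$, since otherwise this vertex would have two neighbours on $Q$, giving a $K_{2,3}$ in $P$.

In each case some vertex of $R_0$ meets exactly three edges of $F_0$, all of them in $P$. Its three neighbours are aligned by Lemma 6(ii). This contradicts the assumption that $P$ is twisted. $\square$

### 4.2 Primitive cycles

A square cycle of $\Gamma$ is *flat* if all its squares have the same matrix $A_Q$. A square cycle $D$ is *primitive* if it is not a sum of square cycles of $\Gamma$ each of which is flat or has fewer squares than $D$. A primitive cycle is a non-flat square circuit. By induction on size, every square cycle is a sum of flat and primitive ones.

**Lemma 9.** *Let $D$ be primitive.*

*(i) If $B\subseteq D$ and $\partial B$ is a square, then $|B|=1$ or $|D\setminus B|=1$.*

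*(ii) Let $u,v\in V(D)$ be rows. The members of $D$ which are not $uv$-squares cover $V(D)$, and they map bijectively onto a square circuit $D/uv$ of $\Gamma/uv$.*

*Proof.* If (i) failed, $D$ would be the sum of the smaller square cycles $B+\{\partial B\}$ and $(D\setminus B)+\{\partial B\}$.

For (ii), take the sets $C_1,\dots,C_k$ from Lemma 3. We have $k\ge1$, because all $uv$-squares have the same matrix. Pairing the columns of $S_i$ gives a set $F_i$ of $|S_i|/2$ $uv$-squares with $\partial F_i=\partial C_i$. Then $D$ is the sum of the square cycles $C_i\cup F_i$ and a flat cycle of $uv$-squares.

Suppose that $k\ge2$. The boundary of $D\setminus C_i$ has $2|S_i|$ edges, and some square of $D\setminus C_i$ contains at most two of them. Hence $|D\setminus C_i|>|S_i|/2$. So each $C_i\cup F_i$ is smaller than $D$, a contradiction. Thus $k=1$.

If $C_1$ consisted of two squares with the same image, they would share both columns. Their common matrix would agree with that of the $uv$-squares on $u$ and $v$, and $D$ would be flat. So $C_1$ maps bijectively onto a square circuit.

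Finally, $C_1\cup F_1$ is not smaller than $D$, so $D$ has at most $|S_1|/2$ $uv$-squares. Their sum has $2|S_1|$ edges. They are therefore edge-disjoint, with union $\partial C_1$, and all their vertices lie in $V(C_1)$. $\square$

### 4.3 Merging two aligned rows

Let $K=\mathbb C((t))$ and $O=\mathbb C[[t]]$. We recall the tree of lattices from [14, Chapter II, §1]. A *lattice* is a set $AO^2$ with $A\in GL_2(K)$. The classes $[L]$ of lattices up to scalar multiplication are the vertices of a tree, whose ends are the lines through the origin in $K^2$. We use two facts.

- The path between distinct ends $\ell_1,\ell_2$ consists of the classes $[L]$ with $L=(L\cap\ell_1)\oplus(L\cap\ell_2)$.
- Given an edge of the tree and one of its two sides, there is a basis of $K^2$ in which the ends on that side are spanned by the vectors $(1,s)$ with $s\in tO$. The other ends are spanned by the vectors $(s',1)$ with $s'\in O$.

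**Lemma 10.** *Let $D$ be primitive, put $H=\Gamma[V(D)]$, and suppose that $u,v,r$ are aligned rows of $H$. Then $H/uv$ has a generic realisation $p'$ and an equivalent realisation $q'$ which is not bicongruent to $p'$.*

*Proof.* Restrict $p$ and $q$ to $V(D)$. They are not bicongruent there, since $D$ is not flat.

Choose a generic realisation $p'$ of $H/uv$, with lift $\bar p$, and choose $\gamma\in\mathbb C$ transcendental over $\mathbb Q(p')$. Adding $t(1,\gamma)$ to $\bar p_v$ gives a realisation whose coordinates are algebraically independent over $\mathbb Q$. Hence $\mathbb Q(p,q)$ embeds in the algebraically closed field of Puiseux series in such a way that $p$ is sent to this realisation. After replacing $t$ by a suitable root, we may therefore assume that $p$ and $q$ have coordinates in $K$, and that $p\equiv\bar p\pmod t$. All products $\langle p_z,p_w\rangle$ are then units of $O$.

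For $Q\in D$, put $L_Q=A_QO^2$. Let $zw$ be an edge of $Q$, where $z$ is a row. Then $q_z\in L_Q$, we have $\langle L_Q,q_w\rangle=O$, and $\langle q_z,q_w\rangle$ is a unit. Consequently
$$L_Q=Oq_z\oplus(L_Q\cap q_w^\perp). \tag{1}$$
So $[L_Q]$ lies on the path between the ends $Kq_z$ and $q_w^\perp$. Let $D^*$ be the set of members of $D$ which are not $uv$-squares.

*Claim. The lattices $L_Q$ with $Q\in D^*$ are all equal.*

Let $\lambda_0$ be the common class of the $uv$-squares of $D$, or any vertex of the tree if there are none. Suppose that some class $[L_Q]$ differs from $\lambda_0$. Choose such a class $\lambda$ farthest from $\lambda_0$, and put
$$B=\{Q\in D:[L_Q]=\lambda\}\subseteq D^*.$$
The first edge $\varepsilon$ of the path from $\lambda$ to $\lambda_0$ separates $\lambda$ from all the other classes $[L_Q]$.

Each edge $zw\in\partial B$ lies in a square of $B$ and in a square of $D\setminus B$. By (1), $\varepsilon$ separates $Kq_z$ from $q_w^\perp$. So, along any cycle $z_1w_1\dots z_mw_m$ of $\partial B$, the ends belonging to rows lie on one side of $\varepsilon$ and those belonging to columns lie on the other.

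In a suitable basis and its dual, we thus have $q_z=c_z(1,s_z)$ for the rows of this cycle and $q_w=c_w(1,-s'_w)$ for its columns, where $s_z\in tO$ and $s'_w\in O$. Hence $\langle q_z,q_w\rangle=c_zc_w(1-s_zs'_w)$. The factors $c_z,c_w$ cancel in the alternating product around the cycle. Using the equivalence of $p$ and $q$ and reducing modulo $t$, we obtain
$$\prod_{i=1}^m\langle\bar p_{z_i},\bar p_{w_i}\rangle=\prod_{i=1}^m\langle\bar p_{z_{i+1}},\bar p_{w_i}\rangle,\qquad z_{m+1}=z_1. \tag{2}$$

Since $p'$ is generic, (2) is a polynomial identity in its coordinates. Distinct edges of $H/uv$ give non-proportional irreducible polynomials. So each edge of the cycle has the same image in $H/uv$ as another edge of the cycle, and the cycle is a $uv$-square.

As $\partial B$ is an edge-disjoint union of cycles, the image of $B$ is a non-empty square cycle contained in $D/uv$. By Lemma 9(ii), $B=D^*$.

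We have shown that all squares of $D^*$ have the same class. If two of them share a column $w$, their lattices are equal, because $\langle L_Q,q_w\rangle=O$ fixes the scalar. The squares of $D^*$ are connected through shared columns, since $D/uv$ is a square circuit. This proves the claim.

Fix $Q_1\in D^*$ and replace $q$ by $A_{Q_1}^{-1}\cdot q$. Now $q=p$ on $V(Q_1)$, and $A_Q\in GL_2(O)$ for all $Q\in D^*$. Since $D^*$ covers $V(D)$, the realisation $q$ has coordinates in $O$. Let $\bar q$ be its reduction modulo $t$.

We have $p_v=\alpha p_u+\beta p_r$ with $\alpha\equiv1$ and $\beta\equiv0\pmod t$. The three rows are aligned, so the same relation holds in $q$, and $\bar q_u=\bar q_v$. Thus $\bar q$ is the lift of a realisation $q'$ of $H/uv$ which is equivalent to $p'$.

Suppose that $q'$ is bicongruent to $p'$. Then $\bar q=\bar p$, since they agree on $Q_1$. As $q\neq p$, we can write
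$$q-p=t^j\dot p+(\text{higher order terms}),\qquad j\ge1,\quad \dot p\ne0.$$
Comparing coefficients of $t^j$ in $f_H(q)=f_H(p)$ shows that $\dot p$ is a motion of $(H,\bar p)$. It vanishes on $Q_1$, so it is non-trivial.

However, $(H,\bar p)$ is infinitesimally bicompletable. If $u$ and $v$ have at most one common neighbour in $H$, this follows from Theorem 5 applied to $D$. Otherwise it follows from Theorem 5 applied to $D/uv$, together with Lemma 1(ii). This contradiction completes the proof. $\square$

## 5 A Second Completion Implies a Cell

**Theorem 11.** *Let $G$ be square-connected, let $p$ be generic, and let $q$ be equivalent but not bicongruent to $p$. Then some twisted subgraph $P$ of $\Gamma(p,q)$ is a cell of both $\Gamma(p,q)$ and $G$.*

The proof is by induction on $|V|$. The induction hypothesis is used only in the following lemma.

**Lemma 12.** *Let $G,p,q$ be as in Theorem 11, and assume that the theorem holds for graphs with fewer vertices. Then each primitive cycle $D$ of $\Gamma$ is the set of faces of a twisted subgraph.*

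*Proof.* Put $H=\Gamma[V(D)]$. We first show that $H$ has no aligned triple.

Suppose, by symmetry, that $u,v,r$ are aligned rows. The graph $H/uv$ is spanned by the square circuit $D'=D/uv$. By Lemma 10 and the induction hypothesis, $H/uv$ has a cell $P$. Since $D'$ is spanning, Lemma 4(ii) gives $\partial D'_Q=Q$ for each face $Q$ of $P$.

Let $N$ be the set of common neighbours of $u$ and $v$ in $H$. Some side $V_{Q_0}$ contains $\{o\}\cup N$. This is clear if $|N|\le1$. Otherwise it follows from Lemma 4(i), because alignment implies that every vertex of $N$ is adjacent to both $o$ and $r$.

Let $B'$ be either $D'\setminus D'_{Q_0}$ or one of the sets $D'_Q$ with $Q\neq Q_0$. Let $B\subseteq D$ be its preimage. We claim that $\partial B$ is a square.

The only edges of $H/uv$ with two preimages are the edges $ow$ with $w\in N$, and these lie in $V_{Q_0}$. If such an edge occurs in a square of $D'_Q$ with $Q\ne Q_0$, then it is a common edge of $Q$ and $Q_0$. So every edge of $G(B')$ with two preimages belongs to the square $\partial B'$. It follows that $\partial B$ consists of exactly one preimage of each edge of $\partial B'$. It has four edges and even degrees, which proves the claim.

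Since $P$ has at least six faces, Lemma 9(i) now shows that every $D'_Q$ is a single square and that $D$ has no $uv$-squares. Thus $D'$ is the set of faces of $P$.

Each edge of $P$ lies in exactly two faces. Since $\partial D=\emptyset$, the preimages of these two faces contain the same preimage of that edge. Going around $o$, we see that the preimages of the faces at $o$ all use the same one of $u$ and $v$. This contradicts $u,v\in V(D)$. So $H$ has no aligned triple.

If $(H,p)$ had a non-zero stress, one with minimal support would have at most $2m-3$ edges on its $m$ vertices, and minimum degree at least three. Some vertex would have degree exactly three, and Lemma 6(i) would give an aligned triple. Hence $H$ has at most $2n-4$ edges, where $n=|V(D)|$. By Theorem 5, $H=G(D)$ and it has exactly $2n-4$ edges.

The cycle space of $H$ over $\mathbb F_2$ has dimension $n-3$, and $D$ is a minimal dependent set in this space. So $|D|\le n-2$. On the other hand, each edge lies in at least two squares of $D$, so $4|D|\ge2(2n-4)$. Therefore $|D|=n-2$, and each edge lies in exactly two squares.

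Gluing the squares along their common edges gives a closed connected surface with at least $n$ vertices. Its Euler characteristic is at least
$$n-(2n-4)+(n-2)=2.$$
So the surface is a sphere with exactly $n$ vertices, and $H$ quadrangulates it. Every 4-cycle of $H$ bounds a face by Lemma 9(i). Also $n\ge6$, since the faces of $K_{2,3}$ form a flat cycle. Thus $H$ is twisted. $\square$

*Proof of Theorem 11.* Take a sequence of square circuits showing that $G$ is square-connected. One of them, say $C$, is not flat, since otherwise $q$ would be bicongruent to $p$.

By Lemma 12 we can write $C=D_1+\dots+D_m$, where each $D_i$ is flat or is the set of faces of a twisted subgraph. Choose such an expression with $m$ minimum. If all the terms were flat, the squares of $C$ with any given matrix would form a square cycle, and $C$ would be flat. So some term comes from a twisted subgraph $P$.

Starting from $X=V(P)$, we enlarge $X$ while keeping $\Gamma[X]$ locally bicompletable and keeping $P$ a cell of $\Gamma[X]$. We use two operations.

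(a) Suppose that $z\notin X$ lies in the body of a square of $\Gamma[X]$. By Lemma 4(i), the intersection of this body with $X$ lies in one side of $P$. By Lemma 7, it contains all the neighbours of $z$ in $X$. Add $z$ to that side.

(b) Suppose that a twisted subgraph $P'$ has a face $Q'$ in $\Gamma[X]$, and that $V(P')\not\subseteq X$. By Lemma 8, the vertices of $V(P')\setminus X$ have no neighbours in $X\setminus V(Q')$. Add them to the side of $P$ which contains $Q'$.

Both operations preserve the two properties. Continue until neither applies. Then each $D_i$ has either all or none of its squares in $\Gamma[X]$.

The squares of $C$ which lie in $\Gamma[X]$ form the sum of the terms $D_i$ lying in $\Gamma[X]$. This sum is a square cycle. It is non-empty, since otherwise we could omit these terms, which include the one from $P$, and reduce $m$. Hence $C$ lies in $\Gamma[X]$.

Decomposing any other square circuit in the same way shows that it lies in $\Gamma[X]$ as soon as one of its squares does. Square-connectivity now gives $X=V$. So $P$ is a cell of $\Gamma$.

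It remains to show that $P\subseteq G$. If each circuit in our sequence lay in one side of $P$, then they would all lie in the same side and would not cover $V$. So one of them satisfies the second alternative in Lemma 4(ii). Hence every edge of $P$ is an edge of $G$, and $P$ is a cell of $G$. $\square$

## 6 Characterising Global Bicompletability

We first show that every cell can produce a second real completion. Vertex splitting is used in a similar way for bar-and-joint frameworks in [4].

**Lemma 13.** *Every polyhedral graph $P$ has a generic real realisation $p$ and an equivalent real realisation which is not bicongruent to $p$.*

*Proof.* Joining the two rows of each face gives the standard correspondence between quadrangulations of the sphere and 2-connected loopless plane multigraphs with at least three edges (see [13]). Contracting an edge of the multigraph identifies the two rows of a face, and deleting an edge identifies the two columns. The cube corresponds to $K_4$.

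The multigraph of $P$ is simple and has minimum degree at least three. By a theorem of Dirac [5], it contains a subdivision of $K_4$. An ear decomposition starting from this subdivision builds the multigraph from $K_4$ by adding and subdividing edges. So there are quadrangulations $G_0,\dots,G_k=P$ of the sphere such that $G_0$ is the cube, and $G_{i-1}$ arises from $G_i$ by identifying opposite vertices of a face.

The assertion holds for the cube by [9, Example 1]. Suppose that $p$ and $q$ witness it for $G_{i-1}$. By Lemmas 2 and 1(ii), their lifts to $G_i$ are infinitesimally bicompletable. Since $G_i$ has $2|V(G_i)|-4$ edges, the real map $f_{G_i}$ is a submersion at both lifts. Every real realisation sufficiently near the lift of $p$ is therefore equivalent to one near the lift of $q$, and these two are not bicongruent. We may choose the first of them to be generic. $\square$

**Theorem 14.** *Let $G$ be square-connected, with cells $P_1,\dots,P_k$, and let $p$ be generic. Restriction gives a bijection*
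$$\{\text{completions of }(G,p)\}\longrightarrow\prod_{i=1}^k\{\text{completions of }(P_i,p)\}.$$
*If $p$ is real, it also gives a bijection between the corresponding sets of real completions.*

*Proof.* Take two distinct completions. By Lemma 2, the first has a generic representative. By Theorem 11, they differ on some cell. So restriction is injective.

Now let $q$ be equivalent to $p$ on $G$, and let $q^*$ be equivalent to $p$ on a cell $P$. For each face $Q$ of $P$ there is a matrix $M_Q$ with $q^*=M_Q\cdot q$ on $V(Q)$. Replace $q$ by $M_Q\cdot q$ on each side $V_Q$. The resulting realisation is well defined, is equivalent to $p$, and restricts to $q^*$ on $P$. It is real if $q$ and $q^*$ are real.

By Lemma 4(iii), this *modification at $P$* does not change the completion of any other cell. Modifying $p$ at each cell in turn proves surjectivity. $\square$

**Theorem 15.** *A square-connected graph is globally bicompletable in $\mathbb R^2$ if and only if it has no cell. In particular, this holds for every bipartite graph which contains a spanning quadrangulation of a closed surface.*

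*Proof.* If there is no cell, Theorem 14 gives a unique completion. If $P$ is a cell, extend the realisation from Lemma 13 to a generic real realisation of the whole graph, and apply Theorem 14. $\square$

A square is *separating* if deleting its four vertices disconnects the graph.

**Corollary 16.** *Each of the following bipartite graphs is globally bicompletable in $\mathbb R^2$:*

*(i) a quadrangulation of a closed surface other than the sphere, in which every 4-cycle that separates the surface bounds a face;*

*(ii) a non-planar graph which contains a spanning quadrangulation and has no separating square;*

*(iii) a polyhedral graph with one or more edges added.*

*Proof.* Suppose that $P$ is a cell.

In (i), let $C$ be the set of faces of the quadrangulation. By Lemma 4(ii), each face $Q$ of $P$ separates $C_Q$ from the rest of the surface. Hence $Q\in C$, and the minimality of $C$ gives $C_Q=\{Q\}$. So $C$ is the set of faces of $P$, and the surface is a sphere.

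In (ii), the graph is not equal to $P$, so some face of $P$ is a separating square.

In (iii), Lemma 4(iii) shows that $P$ is the original polyhedral graph, which is not induced. $\square$

We can also identify the individual entries that are determined. A row $u$ and a column $w$ are *globally linked* in $G$ if $\langle p_u,p_w\rangle=\langle q_u,q_w\rangle$ for every generic real $p$ and every equivalent real $q$.

**Theorem 17.** *Let $G$ be square-connected. A row $u$ and a column $w$ are globally linked in $G$ if and only if each cell of $G$ has a side containing both $u$ and $w$.*

*Proof.* A modification at a cell preserves all entries within each of its sides. Every completion is obtained by such modifications, so the condition is sufficient.

Conversely, suppose that $u$ and $w$ are globally linked, and let $P$ be a cell. By Lemma 13, we can choose a generic real $p$, and obtain a real $q$ which is not bicongruent to $p$ by modifying $p$ at $P$ alone. The two realisations are bicongruent on every other cell. So the cell supplied by Theorem 11 is $P$, and $P$ is a cell of $\Gamma(p,q)$. Since $uw$ is an edge of $\Gamma(p,q)$, it lies in a side of $P$. $\square$

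Finally we show how to find the cells. To *cut* a graph $G$ at a separating square $Q$ is to replace it by the graphs $G[X\cup V(Q)]$, where $X$ runs over the components of $G-V(Q)$.

**Proposition 18.** *Cut $G$ repeatedly, in any order, until no piece has a separating square. The cells of $G$ are exactly the polyhedral pieces. Hence global bicompletability in $\mathbb R^2$ and global linkedness can be decided in deterministic polynomial time for square-connected graphs.*

*Proof.* We first show that $P-V(Q)$ is connected whenever $Q$ is a face of a polyhedral graph $P$. Since $P$ has no $K_{2,3}$, each other face meets exactly one component of $P-V(Q)$. The faces meeting a given component have boundary $Q$ or $\emptyset$. As the faces of $P$ form a square circuit, there is only one component. Each vertex of $Q$ has a neighbour outside $Q$, so deleting any subset of $V(Q)$ also leaves $P$ connected.

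Let $Q'$ be a separating square of $G$. By Lemma 4(i), it meets each cell within one face. So each cell of $G$ lies in one of the pieces obtained by cutting at $Q'$, and is a cell of that piece. Conversely, given a cell of a piece, we can add all the remaining vertices of $G$ to the side containing $Q'$. So it is a cell of $G$.

A graph with no separating square has a cell only if it is itself polyhedral. The sum of $|V|-4$ over the pieces is unchanged by cutting, so there are fewer than $|V(G)|$ cuts. Finding a separating square and recognising a polyhedral graph both take polynomial time. Theorems 15 and 17 complete the proof. $\square$

## 7 Examples

**Example 1.** For $a,b\ge2$, the Cartesian product of cycles $C_{2a}\times C_{2b}$ quadrangulates the torus. None of its non-facial 4-cycles separates the torus, so it is globally bicompletable by Corollary 16(i). The case $a=b=2$ is the four-dimensional cube, which therefore behaves differently from the cube in [9, Example 1].

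**Example 2.** Positive genus alone does not suffice. Let $P$ be the ten-vertex graph from [9, Example 2]. Identify a face of $P$ with a face of $C_4\times C_4$, and remove the interior of this face. The result quadrangulates the torus, and $P$ is its only cell by Proposition 18. By Theorem 14, it has a unique real completion for some generic real realisations but not for others.

**Example 3.** Square-connectivity cannot be replaced by local bicompletability in Theorem 15. Let $Q$ be a face of the cube. Add a new row $z$ adjacent to the two columns of $Q$. Then add a new column adjacent to $z$ and to a row of the cube outside $Q$.

The resulting graph is locally bicompletable. A second completion of the cube extends to it, since by Lemma 2 each new vector is found by solving two independent linear equations. Its only polyhedral subgraph is the cube, and this is not a cell.

## 8 Concluding remarks

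By [9, Theorem 19], a bipartite graph is globally bicompletable in $\mathbb R^2$ exactly when adding loops at two rows, and the edge between them, makes it globally completable in the positive semidefinite model. Theorem 15 therefore also settles that problem for the patterns obtained in this way from square-connected graphs.

We have not treated non-bipartite quadrangulations in the positive semidefinite model. They behave differently even locally: a quadrangulation of the projective plane on $n$ vertices has $2n-2$ edges, one fewer than local completability in rank two requires. It would be interesting to know whether the projective plane is the only exceptional surface in the non-bipartite case.

For square-connected graphs, Theorem 14 reduces the uniqueness of an individual generic real completion to the polyhedral case. We do not know which polyhedral graphs, like the ten-vertex graph of [9], have some generic real realisation with a unique real completion.
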